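# HOW MANY SIGN PATTERNS DOES M-STATIONARITY NEED? STRONGLY REGULAR EQUILIBRIA WITH LIPSCHITZ OBJECTIVES

Claude

*Autonomous unpublished manuscript*

We consider mathematical programs with a locally Lipschitz objective, a closed set of admissible parameters and a strongly regular complementarity constraint. At a local solution with $k$ weakly active constraints, Outrata's optimality conditions (M-stationarity) place a multiplier in a union of $3^k$ convex cones. We show that $(3^k+1)/2$ of these cones suffice, and that no data-independent refinement valid for all such programs is a union of fewer convex sets. We also find all valid refinements that are closed and depend only on the signs of the multiplier. For linear objectives and nonconvex polyhedral parameter sets, $3^{k-O(\sqrt k)}$ convex sets are still needed, whereas $2^k$ are known to suffice for smooth programs under a constraint qualification.

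## INTRODUCTION

In [11], Outrata used the calculus of Mordukhovich to derive optimality conditions for a mathematical program with equilibrium constraints (MPEC) governed by a strongly regular nonlinear complementarity problem (NCP). His conditions, now called M-stationarity, ask for a single multiplier, but they allow three sign patterns at each weakly active constraint. With $k$ such constraints one has to search through $3^k$ cones. The works closest to the question of whether all these cones are needed can be grouped as follows:

(i) in [9] one multiplier is required for each of the $2^k$ branches of the feasible set. Related conditions, with a family of M-stationary multipliers, appear in [4] and [13].

(ii) in [3] and [5] M-stationarity is proved for smooth programs under a weak constraint qualification of Guignard type. The $3^k$ cones remain unchanged.

(iii) in [4] and [1] M-stationarity is supplemented by requirements that involve the constraint gradients or further multipliers.

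(iv) Harder [6] reduces the family of cones itself. For smooth programs under the Guignard-type qualification, he shows that at every weakly active index one may forbid, at will, one of the two patterns containing a negative sign. This leaves $2^k$ cones.

Harder's proof takes convex combinations of multipliers. This is not possible in the setting of [11], where the subdifferential of the objective and the normal cone to the admissible set may be nonconvex.

We determine what can be achieved in that setting. The conditions of [11] can be sharpened by coupling the indices lexicographically, which leaves $(3^k+1)/2$ cones (Theorem 3.2). Any selection of cones that does not contain such a lexicographic selection fails at a global solution of a piecewise linear MPEC (Theorem 3.3). For a linear objective, nonconvexity of the admissible set alone forces $3^{k-O(\sqrt k)}$ cones (Theorem 3.4).

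Section 1 contains the definitions and the facts we quote. In Section 2 we construct the functions used in the counterexamples from strategies in a repeated game. The game is of the type introduced by Blackwell [2], and the passage from strategies to functions adapts the extremal aiming argument of Krasovskii and Subbotin [8]. The three theorems are proved in Section 3.

As in [11], $K_A(x)$ is the Mordukhovich normal cone to a set $A$ at $x$, and $\partial^-$ is the Mordukhovich subdifferential. Index sets used as subscripts select subvectors and submatrices. The norm $|\cdot|$ is Euclidean, and a bar over a set denotes its closure. We call a function *piecewise linear* if it is linear on each of finitely many closed convex polyhedral cones covering the space. Such a function is Lipschitz and positively homogeneous.

## 1. PROBLEM FORMULATION AND PRELIMINARIES

Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be locally Lipschitz, $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ continuously differentiable and $\omega\subset\mathbb R^n$ closed. Put
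$$\Gamma:=\{(u,v)\in\mathbb R^2_+\mid uv=0\},\qquad G^i(x,y):=(y^i,F^i(x,y)).$$
We study the MPEC
$$\text{minimize } f(x,y)\quad\text{subject to}\quad x\in\omega,\quad G^i(x,y)\in\Gamma,\ \ i=1,\dots,m. \tag{1.1}$$

At a feasible point $\hat q=(\hat x,\hat y)$, let $L$ be the set of indices with $\hat y^i>0$, and $I_+$ the set of those with $F^i(\hat q)>0$. The remaining, *weakly active*, indices form the set $I_0$, and we assume that $I_0=\{1,\dots,k\}$ with $k\ge1$. The NCP is *strongly regular* at $\hat q$ if $\nabla_yF_{L,L}(\hat q)$ is nonsingular and its Schur complement in $\nabla_yF_{L\cup I_0,L\cup I_0}(\hat q)$ is a P-matrix; see [11], Proposition 2.2.

A *multiplier* at $\hat q$ is a vector $\lambda=(\lambda^1,\dots,\lambda^m)$, with $\lambda^i=(\mu^i,\nu^i)\in\mathbb R^2$, such that
$$\nabla G(\hat q)^{\mathrm T}\lambda\in\partial^-f(\hat q)+K_\omega(\hat x)\times\{0\}, \tag{1.2}$$
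$$\mu_L=0,\qquad \nu_{I_+}=0,\qquad \lambda^i\in\mathcal M\ \text{ for } i\in I_0, \tag{1.3}$$
where
$$\mathcal M:=-K_\Gamma(0)=\mathbb R^2_+\cup\{(\mu,\nu)\mid\mu\nu=0\}.$$
Let $\Lambda\subset\mathcal M^k$ be the set of the parts $\lambda_{I_0}$ of all multipliers. Theorem 3.2 of [11] says that $\Lambda\neq\emptyset$ at a strongly regular local solution. The variables in formulas (3.11), (3.12) of [11] are $z=\nu$ and $w=-\mu$.

**Definition 1.1.** A set $\Sigma\subset\mathcal M^k$ is a *necessary rule* if $\Lambda\cap\Sigma\ne\emptyset$ for every problem (1.1) and every strongly regular local solution with $I_0=\{1,\dots,k\}$. A set $\Sigma\subset\mathcal M^k$ is a *sign rule* if membership in $\Sigma$ depends only on the signs $(+,0,-)$ of the $2k$ coordinates.

Consider the three sets
$$U_\alpha:=\{\mu<0,\ \nu=0\},\qquad U_\beta:=\{\mu=0,\ \nu<0\},\qquad U_\gamma:=\{\mu>0,\ \nu>0\}.$$
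They are relatively open in $\mathcal M$, and their closures cover $\mathcal M$. Let $W_k:=\{\alpha,\beta,\gamma\}^k$. For a *word* $\tau\in W_k$ and a set $Z\subset W_k$ put
$$U_\tau:=U_{\tau_1}\times\dots\times U_{\tau_k},\qquad U_Z:=\bigcup_{\tau\in Z}U_\tau .$$
The $3^k$ cones mentioned in the Introduction are the sets $\overline U_\tau$.

**Definition 1.2.** A pair of letters is *admissible* if exactly one of the two is $\gamma$. Choose an ordering of the positions $1,\dots,k$ and words $a,c\in W_k$ such that all pairs $(a_i,c_i)$ are admissible. The corresponding *lexicographic family* $\mathcal L$ consists of $c$ and of all words $\tau\ne c$ that have $\tau_i=a_i$ at the first position $i$ where $\tau$ differs from $c$.

Every lexicographic family has
$$1+3^{k-1}+3^{k-2}+\dots+1=\frac{3^k+1}{2} \tag{1.4}$$
elements.

We use three standard facts; see [12], Chapters 6 and 8–10, and [10], Chapter 3.

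**(F1)** Let $q$ be a local minimizer of a locally Lipschitz function $f$ subject to $q\in\Omega$ and $G(q)\in E$, where $\Omega,E$ are closed and $G$ is continuously differentiable. Then there is $(\lambda_0,\lambda)\ne0$ with
$$\lambda_0\ge0,\qquad -\lambda\in K_E(G(q)),\qquad \nabla G(q)^{\mathrm T}\lambda\in\lambda_0\,\partial^-f(q)+K_\Omega(q).$$

**(F2)** For a locally Lipschitz $f$, the set $\partial^-f(q)$ consists of the limits of Fréchet subgradients at points tending to $q$. The map $\partial^-f$ is locally bounded, and both $\partial^-f$ and $K_\Omega$ have closed graphs.

**(F3)** For locally Lipschitz $\psi_1,\psi_2$, each element of $\partial^-\max\{\psi_1,\psi_2\}(q)$ lies in $\theta\,\partial^-\psi_1(q)+(1-\theta)\,\partial^-\psi_2(q)$ for some $\theta\in[0,1]$.

The next lemma is contained in the proof of [11], Proposition 2.3.

**Lemma 1.1.** Let the NCP be strongly regular at $\hat q$. If $\lambda$ satisfies (1.3) and $\nabla G(\hat q)^{\mathrm T}\lambda\in\mathbb R^n\times\{0\}$, then $\lambda=0$.

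Proof. We have $\mu+\nabla_yF(\hat q)^{\mathrm T}\nu=0$. Eliminating $\nu_L$ gives $\mu_{I_0}=-\Xi\nu_{I_0}$ with a P-matrix $\Xi$. Since $\mu^i\nu^i\ge0$ on $I_0$ and a P-matrix reverses the sign of no nonzero vector, $\nu_{I_0}=0$. Hence $\nu_L=0$ and $\mu=0$. □

## 2. FUNCTIONS WITH PRESCRIBED SIGNS OF SUBGRADIENTS

We write the points of $\mathbb R^{2k}$ as $\xi=(u^i,v^i)_{i=1}^k$. Given $Z\subset W_k$, we look for a piecewise linear function $\varphi$ that is nonnegative on $\Gamma^k$ and satisfies
$$\partial^-\varphi(0)\cap\mathcal M^k\subset U_Z. \tag{2.1}$$

Fix a partition $\mathcal S$ of $\{1,\dots,k\}$ into nonempty *groups*, and put
$$\pi_S(\xi):=\sum_{i\in S}\min\{u^i,v^i\},\qquad \rho(\xi):=\max_{S\in\mathcal S}|\pi_S(\xi)|,\qquad D:=\{\xi\mid\rho(\xi)=0\}.$$
The function $\rho$ is positively homogeneous and Lipschitz with constant $k$. The cone $D$ contains $\Gamma^k$ and equals it when all groups are singletons. We first work under the following assumption.

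**(A)** For each $S\in\mathcal S$, the restrictions to $S$ of the words of $Z$ form exactly the set $\{\alpha,\beta\}^S\cup\{\gamma\}^S$.

For singleton groups, (A) says that all three letters occur in $Z$ at every position.

Let $Q:=\mathcal M^k\setminus U_Z$. This is a closed cone containing $0$. Consider the following game, whose position is a point $\xi\in\mathbb R^{2k}$. In each step an opponent announces some $\lambda\in Q$. We then choose $h$ with
$$|h|\le1,\qquad\langle\lambda,h\rangle\ge0, \tag{2.2}$$
and the position becomes $\xi+h$.

**Lemma 2.1.** Assume (A) and let $T:=(17k)^{k+1}$. For every positive integer $N$ and every initial position with $|\xi_0|\le N$, we have a strategy that reaches $\rho\ge N$ in at most $TN$ steps and keeps $\rho\ge\rho(\xi_0)$ throughout.

Proof. Each move will change one coordinate by one. Since $\lambda^i\in\mathcal M$, two kinds of moves satisfy (2.2).

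*Free moves.* For every $i$ we have $\mu^i\le0$ or $\nu^i\ge0$, so we may lower $u^i$ or raise $v^i$. Thus we can always raise $v^i-u^i$ by one. By symmetry, we can also always lower it by one.

*$\sigma$-moves.* Let $\sigma\in Z$. Since $\lambda\notin U_\sigma$, there is an index $i$ with $\lambda^i\notin U_{\sigma_i}$. We move at such an index.

- If $\sigma_i=\alpha$, then $\mu^i\ge0$, and we raise $u^i$.
- If $\sigma_i=\beta$, then $\nu^i\ge0$, and we raise $v^i$.
- If $\sigma_i=\gamma$, then $\mu^i=0$ or $\nu^i=0$, and we lower $u^i$ or $v^i$ accordingly.

Choose a group $S_0$ with $|\pi_{S_0}(\xi_0)|=\rho(\xi_0)$. We play in rounds and stop as soon as $\rho\ge N$. At the start of a round we use (A) to select $\sigma\in Z$ as follows.

- If $\pi_{S_0}(\xi_0)\le0$, then $\sigma_i=\gamma$ for all $i\in S_0$.
- If $\pi_{S_0}(\xi_0)>0$, then $\sigma_i=\alpha$ for those $i\in S_0$ with $u^i<2N$ at the current position, and $\sigma_i=\beta$ for the other $i\in S_0$.

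In the first phase of the round we make free moves at the indices $i\notin S_0$ until
$$v^i-u^i\ge2N\ \text{ if }\sigma_i=\alpha,\qquad u^i-v^i\ge2N\ \text{ if }\sigma_i=\beta. \tag{2.3}$$
In the second phase we make $\sigma$-moves. The round ends when $u^i\ge2N$ for some $i\in S_0$ with $\sigma_i=\alpha$.

The coordinates belonging to $S_0$ never increase if $\pi_{S_0}(\xi_0)\le0$, and they never decrease otherwise. Hence $|\pi_{S_0}|$ never decreases, which gives $\rho\ge\rho(\xi_0)$. It also follows that there are at most $k+1$ rounds.

Suppose that at the start of a round all coordinates have modulus at most $R$, where $R\ge N$ is an integer. The first phase needs at most $4R$ moves per index, and after it all moduli are at most $5R$. We count the moves of the second phase within each group $S$.

- Let $\sigma$ equal $\gamma$ on $S$. The sum $\sum_{i\in S}(u^i+v^i)$ bounds $2\pi_S$ from above, starts at no more than $10R|S|$, and drops by one with each move in $S$. After $12R|S|$ such moves, $\pi_S\le-N$.
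- Let $S\ne S_0$, and let $\sigma$ have no letter $\gamma$ on $S$. The phase starts with $\pi_S>-N$. By (2.3), each of the first $2N$ moves in $S$ raises $\pi_S$ by one. After them, $\pi_S\ge N$.
- Let $S=S_0$ and $\pi_{S_0}(\xi_0)>0$. After $3N$ moves at an index $i\in S_0$, the raised coordinate is at least $2N$. If $\sigma_i=\alpha$, the round has ended. If $\sigma_i=\beta$, then $\min\{u^i,v^i\}\ge2N$. This minimum has then grown by at least $N$ since the start of the game, so $\pi_{S_0}\ge N$.

The round therefore has at most $16kR$ steps, and after it all moduli are at most $17kR$. The whole play has at most $\sum_{j=0}^k16k(17k)^jN\le TN$ steps. □

**Proposition 2.2.** Under (A) there is a piecewise linear function $\varphi$ that is nonnegative on $D$ and satisfies (2.1).

Proof. Put
$$\delta:=\frac1{T+1},\qquad \varepsilon:=\frac{\delta^4}{2k^2},$$
and fix an integer $N>1/\varepsilon$.

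*Step 1: an invariant compact set.* Call $\xi_0$ a *starting point* if $|\xi_0|\le N$ and $\rho(\xi_0)\ge\delta N$. An example is the point with $u^1=-N$ and all other coordinates zero. From each starting point we follow the strategy of Lemma 2.1, continued by $h=0$ after it stops. Let $\xi_t$ be the position after $t$ steps.

Let $Y$ be the closure of the set of all points $\xi_t/(N+t)$, $0\le t\le TN$, obtained from all starting points and all announcements of the opponent. Then $Y$ is a nonempty compact subset of the unit ball, and $\rho\ge\delta^2$ on $Y$. Therefore
$$|\eta|^2\ge\operatorname{dist}(\eta,D)^2\ge2\varepsilon\qquad\text{for all }\eta\in Y. \tag{2.4}$$

We claim that for all $\eta\in Y$ and $\lambda\in Q$ there are $s\in[\delta/N,1/N]$ and $h$ satisfying (2.2) such that
$$\eta':=\frac{\eta+sh}{1+s}\in Y. \tag{2.5}$$
If $\eta=\xi_t/(N+t)$ with $t<TN$, take $s=1/(N+t)$ and let $h$ be our answer to $\lambda$. If $t=TN$, then $\rho(\xi_t)\ge N$. So $N\eta$ is a starting point, and we are back in the case $t=0$. For fixed $\lambda$, the claim passes to the closure by compactness.

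*Step 2: a minimum of convex functions.* For $\eta\in Y$ put
$$r(\eta):=\sqrt{|\eta|^2-\varepsilon}>0,\qquad g_\eta(\xi):=r(\eta)|\xi|-\langle\eta,\xi\rangle,\qquad g:=\min_{\eta\in Y}g_\eta .$$
For $|\xi|=1$ and $\theta>0$, expanding the squares gives
$$2\theta\,g_\eta(\xi)=|\theta\xi-\eta|^2-\varepsilon-(\theta-r(\eta))^2. \tag{2.6}$$
We prove three properties of $g$.

(a) *One has $g>0$ on $D\setminus\{0\}$.*

This follows from (2.4) and (2.6) with $\theta=r(\eta)$.

(b) *If $|\xi|=1$ and $g(\xi)=g_\eta(\xi)$, then $\nabla g_\eta(\xi)\notin Q$.*

Write $r=r(\eta)$ and suppose that $\lambda:=\nabla g_\eta(\xi)=r\xi-\eta$ lies in $Q$. Take $s,h,\eta'$ from (2.5), and apply (2.6) to $\eta'$ with $\theta=r/(1+s)$. Since $\theta\xi-\eta'=(\lambda-sh)/(1+s)$ and $0<s<\varepsilon$, we obtain
$$2r\,g_{\eta'}(\xi)\le\frac{|\lambda-sh|^2}{1+s}-(1+s)\varepsilon\le|\lambda|^2+s^2-(1+s)\varepsilon<|\lambda|^2-\varepsilon=2r\,g_\eta(\xi).$$
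This contradicts $g(\xi)=g_\eta(\xi)$.

(c) *No $\lambda\in Q$ satisfies $\langle\lambda,\cdot\rangle\le g$.*

Such a $\lambda$ would satisfy $|\lambda+\eta|\le r(\eta)$, and hence $\langle\lambda,\eta\rangle<0$, for all $\eta\in Y$. Let $\eta$ maximize $\langle\lambda,\cdot\rangle$ on $Y$. Then (2.5) gives
$$\langle\lambda,\eta'\rangle\ge\frac{\langle\lambda,\eta\rangle}{1+s}>\langle\lambda,\eta\rangle,$$
a contradiction.

*Step 3: polyhedral approximation.* For $j\ge2$, choose a finite $1/j$-net $Y_j\subset Y$ and a polyhedral norm with $(1-1/j)|\xi|\le|\xi|_j\le|\xi|$. The functions
$$\varphi_j(\xi):=\min_{\eta\in Y_j}\big(r(\eta)|\xi|_j-\langle\eta,\xi\rangle\big)$$
are piecewise linear and Lipschitz with constant $2$. They converge to $g$ uniformly on bounded sets. By (a) and homogeneity, $\varphi_j\ge0$ on $D$ for large $j$. It remains to show that $\partial^-\varphi_j(0)\cap Q=\emptyset$ for large $j$.

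Suppose not. By (F2) and the closedness of $Q$, along a subsequence there are Fréchet subgradients $\lambda_j$ of $\varphi_j$ at points $\xi_j$ with $\lambda_j\to\lambda\in Q$. By homogeneity we may assume that either all $\xi_j$ vanish or all have norm one.

In the first case $\langle\lambda_j,\cdot\rangle\le\varphi_j$, and the limit contradicts (c).

In the second case let $\eta_j$ attain the minimum defining $\varphi_j(\xi_j)$. The convex function $r(\eta_j)|\cdot|_j-\langle\eta_j,\cdot\rangle$ majorizes $\varphi_j$ and agrees with it at $\xi_j$. So it has the subgradient $\lambda_j$ at $\xi_j$. Pass to a subsequence with $\xi_j\to\xi$ and $\eta_j\to\eta$. Then $g(\xi)=g_\eta(\xi)$, and the limit of the subgradient inequality shows that $\lambda=\nabla g_\eta(\xi)$. This contradicts (b). □

We now replace (A) by a condition that will turn out to be necessary as well.

**Proposition 2.3.** Let $Z\subset W_k$ meet every lexicographic family. Then there is a piecewise linear function $\varphi$ that is nonnegative on $\Gamma^k$ and satisfies (2.1).

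Proof. We use induction, starting from $k=0$. There the only lexicographic family consists of the empty word, and we take $\varphi=0$.

Let $k\ge1$. If all three letters occur in $Z$ at every position, apply Proposition 2.2 with singleton groups. Otherwise we may assume that some letter $a$ does not occur at position $1$.

For a letter $c$ put $Z_c:=\{\tau\in W_{k-1}\mid(c,\tau)\in Z\}$. If $(a,c)$ is admissible and $\mathcal L'\subset W_{k-1}$ is lexicographic, then
$$(\{a\}\times W_{k-1})\cup(\{c\}\times\mathcal L')$$
is lexicographic, so $Z_c$ meets $\mathcal L'$. Hence, whenever $(a,c)$ is admissible, the induction hypothesis provides a function $\varphi_c$ for $Z_c$. Write $\xi=(u^1,v^1,\xi')$.

If $a\in\{\alpha,\beta\}$, then $\varphi(\xi):=u^1+v^1+\varphi_\gamma(\xi')$ has the required properties.

If $a=\gamma$, put
$$\varphi(\xi):=\max\{\varphi_\alpha(\xi')-u^1,\ \varphi_\beta(\xi')-v^1\}.$$
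On $\Gamma^k$ one of $u^1,v^1$ vanishes, so $\varphi\ge0$ there. Let $\lambda=(\lambda^1,\lambda')\in\partial^-\varphi(0)\cap\mathcal M^k$. By (F3), $\lambda^1=(-\theta,\theta-1)$ with $\theta\in[0,1]$, and $\lambda^1\in\mathcal M$ forces $\theta\in\{0,1\}$. For $\theta=1$ we get
$$\lambda^1\in U_\alpha,\qquad \lambda'\in\partial^-\varphi_\alpha(0)\cap\mathcal M^{k-1}\subset U_{Z_\alpha},$$
so $\lambda\in U_Z$. The case $\theta=0$ is symmetric. □

## 3. OPTIMALITY CONDITIONS

To derive the new conditions we replace the sets $\Gamma$ in (1.1), one at a time, by the convex cones
$$P_\alpha:=\{0\}\times\mathbb R,\qquad P_\beta:=\mathbb R\times\{0\},\qquad P_\gamma:=\mathbb R^2_+.$$
For $E\in\{\Gamma,P_\alpha,P_\beta,P_\gamma\}$ put $E^*:=-K_E(0)$. Then $-K_E(p)\subset E^*\subset\mathcal M$ for all $p\in E$. Moreover, $P_\alpha^*=\mathbb R\times\{0\}$, $P_\beta^*=\{0\}\times\mathbb R$ and $P_\gamma^*=\mathbb R^2_+$. Consequently,
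$$P_c^*\subset\overline U_c\cup\overline U_a\qquad\text{for every admissible pair }(a,c). \tag{3.1}$$

Let $\hat q$ be a strongly regular local solution of (1.1). Set $E_i:=P_\beta$ for $i\in L$ and $E_i:=P_\alpha$ for $i\in I_+$. Given $E_1,\dots,E_k\in\{\Gamma,P_\alpha,P_\beta,P_\gamma\}$, we call $\hat q$ *optimal for* $(E_1,\dots,E_k)$ if, for some $\kappa\ge0$, it is a local solution of
$$\text{minimize } f(q)+\kappa|q-\hat q|^2\quad\text{subject to}\quad x\in\omega,\quad G^i(q)\in E_i,\ \ i=1,\dots,m. \tag{3.2}$$
In particular, $\hat q$ is optimal for $(\Gamma,\dots,\Gamma)$.

The proof of the next lemma thickens one leg of $\Gamma$, a device familiar from relaxation methods such as [7].

**Lemma 3.1.** Let $\hat q$ be optimal for $(E_1,\dots,E_k)$, let $E_j=\Gamma$, and let $(a,c)$ be an admissible pair of letters. Then at least one of the following holds:

(i) $\hat q$ remains optimal when $E_j$ is replaced by $P_c$;

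(ii) there is $\lambda\in\Lambda$ with $\lambda^j\in\overline U_a$ and $\lambda^i\in E_i^*$ for all $i\ne j$.

Proof. Put $\Delta:=\mathbb R_+\times[0,1]$ if $(a,c)=(\beta,\gamma)$, and $\Delta:=[-1,0]\times\mathbb R_+$ if $(a,c)=(\gamma,\beta)$. For the two pairs with $\alpha$ in place of $\beta$, exchange the coordinates. In all four cases:

- every point of $\Delta$ is within distance one of $\Gamma$;
- every unit vector of $P_c\setminus\Gamma$ lies in $\Delta$;
- $-K_\Delta(p)\subset\overline U_a$ for all $p\in\Delta\setminus\Gamma$.

Increase $\kappa$ by one and denote the resulting objective by $\tilde f$. There is a closed ball $B$ centred at $\hat q$ in which $\hat q$ is the only minimizer of (3.2).

Suppose that (i) fails. Then there are points $q_l\in B$ with $q_l\to\hat q$ and $\tilde f(q_l)<\tilde f(\hat q)$ that are feasible once $E_j$ is replaced by $P_c$. Necessarily $G^j(q_l)\notin\Gamma$. The numbers $t_l:=|G^j(q_l)|$ are therefore positive and tend to zero, and $G^j(q_l)\in t_l\Delta$.

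Let $q_l'$ minimize $\tilde f$ over $B$ under the constraints of (3.2), with $E_j$ replaced by $t_l\Delta$. Then $\tilde f(q_l')<\tilde f(\hat q)$, so $G^j(q_l')\notin\Gamma$. Every cluster point of $(q_l')$ is feasible for (3.2) and has value at most $\tilde f(\hat q)$. Hence $q_l'\to\hat q$, and the ball constraint is inactive for large $l$.

Now (F1) at $q_l'$ gives unit vectors $(\lambda_{0,l},\lambda_l)$ with $\lambda_l^j\in\overline U_a$ and $\lambda_l^i\in E_i^*$ for $i\ne j$. A cluster point $(\lambda_0,\lambda)$ satisfies the same inclusions and, by (F2),
$$\nabla G(\hat q)^{\mathrm T}\lambda\in\lambda_0\,\partial^-f(\hat q)+K_\omega(\hat x)\times\{0\}.$$
Lemma 1.1 excludes $\lambda_0=0$. Division by $\lambda_0$ gives (ii). □

**Theorem 3.2.** Let $\hat q$ be a local solution of (1.1) at which the NCP is strongly regular. For every lexicographic family $\mathcal L\subset W_k$ there is a multiplier with $\lambda_{I_0}\in\overline U_\tau$ for some $\tau\in\mathcal L$. In other words, $\overline U_{\mathcal L}$ is a necessary rule.

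Proof. Let $\mathcal L$ be given by the words $a,c$ and, after renumbering, by the natural ordering. Starting from $(\Gamma,\dots,\Gamma)$, apply Lemma 3.1 for $j=1,2,\dots$ with the pair $(a_j,c_j)$. As long as (i) holds, replace $E_j$ by $P_{c_j}$.

If (i) fails at some $j$, we obtain $\lambda\in\Lambda$ with $\lambda^j\in\overline U_{a_j}$ and $\lambda^i\in P_{c_i}^*$ for $i<j$. By (3.1), $\lambda\in\overline U_\tau$ for a word with $\tau_j=a_j$ and $\tau_i\in\{a_i,c_i\}$ for $i<j$.

If (i) never fails, then $\hat q$ is optimal for $(P_{c_1},\dots,P_{c_k})$. By (F1) and Lemma 1.1 there is $\lambda\in\Lambda$ with $\lambda^i\in P_{c_i}^*$ for all $i$. By (3.1), $\lambda\in\overline U_\tau$ for a word with $\tau_i\in\{a_i,c_i\}$ for all $i$.

In both cases $\tau\in\mathcal L$. □

The converse holds already for the simplest strongly regular NCP.

**Theorem 3.3.** Let $\mathcal F\subset W_k$ contain no lexicographic family. Put $n=m=k$, $\omega=\mathbb R^k$ and $F(x,y)=y-x$. Then there is a piecewise linear objective $f$ for which the origin is a strongly regular global solution of (1.1) and
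$$\Lambda\subset U_{W_k\setminus\mathcal F}.$$

Proof. The set $Z:=W_k\setminus\mathcal F$ meets every lexicographic family. Take $\varphi$ from Proposition 2.3 and put $f:=\varphi\circ G$. Then $f(0)=0$ and $f\ge0$ on the feasible set. At the origin all indices are weakly active, and $\nabla_yF$ is the unit matrix. Since $G$ is a linear isomorphism, (1.2) is equivalent to $\lambda\in\partial^-\varphi(0)$. Thus $\Lambda=\partial^-\varphi(0)\cap\mathcal M^k\subset U_Z$. □

**Corollary 3.3.1.**

(i) A closed sign rule is necessary if and only if it contains $\overline U_{\mathcal L}$ for some lexicographic family $\mathcal L$.

(ii) The smallest number of convex sets whose union is a necessary rule is $(3^k+1)/2$.

Proof. Let $\Sigma$ be any necessary rule. By Theorem 3.3, the set $\{\tau\mid\Sigma\cap U_\tau\ne\emptyset\}$ contains a lexicographic family. A closed sign rule that meets $U_\tau$ contains $\overline U_\tau$. Together with Theorem 3.2, this proves (i).

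Next, a convex subset of $\mathcal M^k$ meets at most one of the sets $U_\tau$. Indeed, a segment from a point of $U_\alpha$ to a point of $U_\beta\cup U_\gamma$ contains points with $\mu<0$ and $\nu\ne0$, and these lie outside $\mathcal M$. Segments from $U_\beta$ to $U_\gamma$ are treated symmetrically. The lower bound in (ii) now follows from (1.4), and Theorem 3.2 shows that it is attained. □

**Remark.** The convex sets in (ii) need not be closed, conic or defined by signs. The bound therefore also covers refinements that compare the magnitudes of the multipliers.

Restricting the objective to be linear does not change the exponential rate.

**Theorem 3.4.** Let $\Sigma\subset\mathcal M^k$ satisfy the requirement of Definition 1.1 merely for those problems in which $f$ and $F$ are linear and $\omega$ is a finite union of convex polyhedral cones. Then $\Sigma$ meets at least
$$3^{\,k-4\lceil\sqrt k\rceil}$$
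of the sets $U_\tau$. In particular, it is not a union of fewer convex sets.

Proof. Consider first the one-dimensional problem
$$\omega=\mathbb R,\qquad F=y-x,\qquad f=y+F. \tag{3.3}$$
The origin solves it, and its only multiplier is $(1,1)$. Taking $k$ independent copies and adding their objectives, we see that $\Sigma$ meets $U_{(\gamma,\dots,\gamma)}$. So, with $b:=\lceil\sqrt k\rceil$, we may assume that $k>4b$. Then $b\ge5$ and $3\cdot2^b\le3^b$.

Put $p:=k-3b$. Let $\mathcal F$ be the set of words $\sigma\in W_p$ for which $\Sigma$ meets $U_\sigma\times(U_\gamma)^{3b}$. Suppose that the assertion fails. Then
$$|\mathcal F|<3^{p-b}\le\frac{3^p}{3\cdot2^b}. \tag{3.4}$$

*Choice of the words.* Place the indices $1,\dots,p$ on distinct squares of a $b\times b$ board. Give each index $i$ a colour in $\{1,2,3\}$ and a bit $e_i$, all chosen independently and uniformly. For a colour $j$ and a vector $w\in\{0,1\}^b$, define $\sigma(j,w)\in W_p$ as follows. Its $i$th letter is $\gamma$ if $i$ has colour $j$. Otherwise it is $\alpha$ if $e_i$ equals the bit of $w$ indexed by the column of $i$, and $\beta$ if not.

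Each of these $3\cdot2^b$ words is uniformly distributed on $W_p$. By (3.4), there is an outcome in which none of them lies in $\mathcal F$. Fix this outcome and let $Z$ be the set of these words.

Put two indices in the same group if they have the same row and the same colour. This gives a partition $\mathcal S$ into at most $3b$ groups. The indices of a group lie in distinct columns, so (A) holds. Let $\varphi:\mathbb R^{2p}\to\mathbb R$ be the function from Proposition 2.2, and let $\ell>0$ be a Lipschitz constant for it.

*The program.* The parameter is $x=(\xi,x^0)\in\omega:=\operatorname{epi}\varphi$. The components of $y$ are $y^i$ for $i\le p$ and $y^S$ for $S\in\mathcal S$. Put
$$F^i:=y^i-u^i+v^i,\qquad F^S:=y^S+\sum_{i\in S}(y^i-u^i),\qquad f:=x^0+2\ell\sum_{S\in\mathcal S}(y^S+F^S).$$
All indices are weakly active at the origin. The matrix $\nabla_yF$ is triangular with unit diagonal, so the NCP is strongly regular there.

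At a feasible point, $u^i-y^i=\min\{u^i,v^i\}$ and $y^S+F^S=|\pi_S(\xi)|$. Subtracting $\pi_S(\xi)\,(1,1)$ from one pair $(u^i,v^i)$ in each group $S$ moves $\xi$ into $D$. Hence
$$x^0\ge\varphi(\xi)\ge-\sqrt2\,\ell\sum_{S\in\mathcal S}|\pi_S(\xi)|.$$
Thus $f\ge0$ on the feasible set, and the origin is a global solution.

*Its multipliers.* The $y$-part of (1.2) reads
$$\mu^S+\nu^S=4\ell,\qquad \mu^i+\nu^i+\nu^S=2\ell\quad(i\in S).$$
With these equations, the $x$-part becomes $(\lambda^1,\dots,\lambda^p,-1)\in K_{\operatorname{epi}\varphi}(0)$. This means that $(\lambda^1,\dots,\lambda^p)\in\partial^-\varphi(0)$, so this vector lies in $U_Z$ by (2.1). Moreover, $|\mu^i+\nu^i|\le\sqrt2\,\ell$, and therefore $\mu^S>0$ and $\nu^S>0$.

Append $3b-|\mathcal S|$ independent copies of (3.3). The resulting program has exactly $k$ weakly active indices, and $\Lambda\subset U_Z\times(U_\gamma)^{3b}$. Since $Z\cap\mathcal F=\emptyset$, we get $\Lambda\cap\Sigma=\emptyset$, a contradiction. The last assertion follows as in Corollary 3.3.1. □

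**Example 3.1.** Let $k=2$. One of Harder's conditions [6] corresponds to the family
$$H=\{\beta\beta,\ \beta\gamma,\ \gamma\beta,\ \gamma\gamma\}.$$
Adding any one of the words $\beta\alpha$, $\gamma\alpha$, $\alpha\beta$, $\alpha\gamma$ to $H$ produces a lexicographic family. Each such addition gives a necessary rule with five of the nine cones. Adding $\alpha\alpha$ does not give a necessary rule, because a lexicographic family contains all words that have a certain letter at a certain position.

Now take $\omega=\mathbb R^2$, $F=y-x$ and $f=\min\{-F^1-y^2,\ -y^1-F^2\}$. At the origin there are exactly two multipliers,
$$\big((0,-1),(-1,0)\big)\in U_{\beta\alpha}\qquad\text{and}\qquad\big((-1,0),(0,-1)\big)\in U_{\alpha\beta}.$$
The conditions of [11] are satisfied, and at each index separately both letters $\alpha$ and $\beta$ are available. Theorem 3.2 with $\mathcal L=H\cup\{\gamma\alpha\}$ nevertheless shows that the origin is not a local solution.

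## 4. CONCLUSION

For locally Lipschitz objectives and closed admissible sets, $(3^k-1)/2$ of the cones in Outrata's conditions can be discarded, and no more. The minimal selections of cones are exactly the lexicographic ones.

Two questions remain open. For smooth objectives and closed admissible sets, we have only located the least number of convex sets between $3^{k-4\lceil\sqrt k\rceil}$ and $(3^k+1)/2$. For rules that use the magnitudes of the multipliers, the count in Corollary 3.3.1 is sharp, but we have not described all minimal rules.
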